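# Causal Bandits with Few Reward Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the randomized parent search (RAPS) of Konobeev, Etesami and Kiyavash, each intervention does two jobs. It *probes* the descendants of a node, and it *tests* whether that node affects the reward. Tests are the expensive part when the reward signal is weak or the reward has several parents. We ask how many tests are needed when the graph is unknown. On every $n$-node DAG with at most $d$ sources and out-degree at most $d$, we find a single parent with $L((n+1)^{1/L}+d)$ tests and the probes of $L$ worst-case runs of RAPS. In particular $O(d\log_d n)$ tests suffice, just as when the graph is known. The trade-off is optimal: for a wide range of test budgets $r$, the necessary and sufficient overhead in probes is a factor $\Theta(\log n/\log(r/\log n))$. We extend the algorithm to several parents and obtain a regret bound in which the cost of exploring the graph no longer multiplies the cost of resolving the reward. On every directed forest, the resulting sample complexity is optimal up to logarithmic factors for binary variables whose effects on one another have constant size.

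## 1 Introduction

A multi-armed bandit learner repeatedly chooses an action and receives a random reward. In a causal bandit (Lattimore et al., 2016), the actions are interventions on the variables of a causal graph, and the learner observes these variables along with the reward. Without hidden confounders it is optimal to intervene on the parents of the reward (Lee and Bareinboim, 2018). A learner can therefore find the parents first and then run a standard bandit algorithm on them.

Konobeev et al. (2023) showed how to find the parents with no knowledge of the graph. Their algorithm, RAPS, intervenes on a random candidate, learns its descendants and whether it moves the reward, and discards candidates accordingly. Depending on the graph, the number $N$ of nodes it visits ranges from logarithmic to linear in $n$.

The two pieces of information have different prices. Suppose that variables take $K$ values, that effects between variables exceed $\varepsilon$, and that effects on the reward exceed $\Delta$. Finding the descendants of a node takes about $K/\varepsilon^2$ rounds. Deciding whether it moves the reward takes about $K/\Delta^2$ rounds, and $K^{k+1}/\Delta^2$ once $k$ parents must be held fixed. The second price can be far higher, as when the variables are biomarkers and the reward is a noisy clinical outcome. RAPS pays it at all $N$ nodes. A learner that knew the graph would pay it only $O(d\log n)$ times, but learning the graph is what we want to avoid.

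*How many interventions have to measure the reward if we do not learn the graph?* We answer this question as follows.

- We introduce Audited Parent Search (APS), which guesses most reward outcomes and checks a few of the guesses afterwards (Section 5). It matches the worst-case number of reward tests for a known graph, at a logarithmic overhead in the other interventions (Section 6.1).
- We determine the optimal overhead as a function of the test budget, up to constant factors. The lower bound holds on binary trees whose shape is known to the learner (Section 6.3).
- We handle an unknown number of parents (Section 7). In the regret, the coefficient of $K^{k+1}/\Delta^2$ changes from $N$ to $kd\log n$, apart from the logarithmic confidence factor. For one parent we prove a nearly matching sample lower bound on every forest (Section 4).

## 2 Related Work

The closest work is that of Konobeev et al. (2023). Their search contributes $\max\{\Delta^{-2},\varepsilon^{-2}\}K^{k+1}\mathbb E[N]$ to the regret, times a confidence factor. Lu et al. (2021) obtain $\max\{\Delta^{-2},\varepsilon^{-2}\}Kd\log^2 n$ for one parent on trees of degree $d$, with extensions to certain other graphs. They need a gap $\varepsilon$ only along edges, but they take the essential graph as input. Elahi et al. (2024) allow confounders and learn the subgraph on the ancestors of the reward, at a cost polynomial in $n$. Shahverdikondori et al. (2025) show that identifying the parents can conflict with minimax regret when no gaps are assumed. We keep the gap assumptions of Konobeev et al.

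When the graph is known, locating one parent is the interactive graph search problem of Tao et al. (2019). Its worst-case query complexity is $\Theta(d\log_d n)$ (Lu et al., 2023). Those algorithms choose their queries by inspecting the whole graph. To our knowledge, the trade-off between queries about an unknown graph and queries about the target has not been studied.

Several of our tools come from learning theory. Guessing by majority and reweighting after mistakes are the ideas of the halving and Winnow algorithms (Littlestone, 1988). Exposing a wrong guess through a short certificate is due to Hegedűs (1995) and Hellerstein et al. (1996). In our setting the certificate must be found without knowing the graph, and we show that a run of RAPS on guessed answers produces one. We bound the length of such a run with the potential argument of Karp et al. (1988).

## 3 Preliminaries

Let $\mathcal G$ be a DAG on a set $\mathcal V$ of $n\ge2$ variables, each taking $K\ge2$ values, with no hidden confounders. We add a formal root $\bot$ with an edge to every source and put $\mathcal V^+=\mathcal V\cup\{\bot\}$. The sets $\mathcal A(X)$ and $\mathcal D(X)$ of ancestors and descendants include $X$. We write $\bar{\mathcal D}(X)=\mathcal D(X)\setminus\{X\}$ and $\mathcal D(\mathcal Y)=\bigcup_{Y\in\mathcal Y}\mathcal D(Y)$. A *forest* is a DAG with in-degrees at most one. Logarithms are to base 2 unless a base is shown.

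The *branching number* $d$ is the larger of 2 and the maximum out-degree in the transitive reduction of the rooted graph. It is at most the largest of 2, the number of sources and the maximum out-degree of $\mathcal G$. In-degrees are unrestricted.

### 3.1 Problem Setting

The reward $R\in[0,1]$ lies outside $\mathcal V$ and has parent set $\mathcal P\subseteq\mathcal V$, with $k=|\mathcal P|$. In each of $T$ rounds the learner performs a hard intervention and observes all variables and $R$. Its regret is $T$ times the best mean reward, minus its expected total reward. The learner knows the labels of the nodes, but neither $\mathcal G$ nor $\mathcal P$.

In Sections 5 and 6 there is at most one parent $P$, and $P=\bot$ means that there is none. We count two kinds of queries on a node $X\in\mathcal V$:

- a **probe** returns $\mathcal D(X)$;
- a **test** returns *yes* if $P\in\mathcal D(X)$ and *no* otherwise.

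A **run** starts from $(Z,\mathcal C)=(\bot,\mathcal V)$. While $\mathcal C\neq\emptyset$, it draws a *pivot* $X$ uniformly from $\mathcal C$, probes it, and marks it. The mark *yes* replaces $(Z,\mathcal C)$ by $(X,\mathcal C\cap\bar{\mathcal D}(X))$. The mark *no* replaces $\mathcal C$ by $\mathcal C\setminus\mathcal D(X)$. If $\mathcal N$ is the set of pivots marked *no*, then at all times
$$\mathcal C=\bar{\mathcal D}(Z)\setminus\mathcal D(\mathcal N).\tag{1}$$

RAPS is the run that obtains every mark from a test and returns the final $Z$. We write $N(\mathcal G,P)$ for its number of pivots.

Our unit of probing cost is the expected length of a run with worst-case marks. It is $H=H(\mathcal V)$, where $H(\emptyset)=0$ and
$$H(\mathcal C)=1+\frac1{|\mathcal C|}\sum_{X\in\mathcal C}\max\bigl\{H(\mathcal C\cap\bar{\mathcal D}(X)),\,H(\mathcal C\setminus\mathcal D(X))\bigr\}.$$
By induction on $|\mathcal C|$, any run that chooses each mark before drawing the next pivot has expected length at most $H$. Section 6.2 bounds $H$ in graphical terms.

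## 4 Regret Analysis

We use the two assumptions of Konobeev et al. (2023), and we need the first only for atomic interventions.

**Assumption 4.1 (Ancestral effects).** For all $X\in\mathcal V$ and $Y\in\bar{\mathcal D}(X)$ there are values $x,y$ with $|\mathbb P(Y=y\mid do(X=x))-\mathbb P(Y=y)|>\varepsilon$.

**Assumption 4.2 (Reward effects).** Let $\mathbf Z\subseteq\mathcal P$ have no descendant in $\mathcal P\setminus\mathbf Z$, and let $X\in\mathcal V$ be an ancestor of a node of $\mathcal P\setminus\mathbf Z$. Then there are $x,\mathbf z$ with $|\mathbb E[R\mid do(X=x,\mathbf Z=\mathbf z)]-\mathbb E[R\mid do(\mathbf Z=\mathbf z)]|>\Delta$.

Here $\varepsilon,\Delta\in(0,1)$ are known to the learner. Let $\Delta_{\mathbf x}$ be the reward gap of the arm $do(\mathcal P=\mathbf x)$. Both theorems of this section are proved in Appendix E.

**Theorem 4.3.** *Let $k\ge1$ and $0<\delta\le1/2$. The learner that runs Algorithm 2 with $L=\lceil\log(n+1)\rceil$, and then UCB on the parents found, has regret at most a universal constant times*
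$$\frac{kHK}{\varepsilon^2}\log n\,\log\frac{nK}{\delta}\;+\;\frac{kdK^{k+1}}{\Delta^2}\log n\,\log\frac{nK^k}{\delta}\;+\sum_{\mathbf x:\Delta_{\mathbf x}>0}\Bigl(\Delta_{\mathbf x}+\frac{\log T}{\Delta_{\mathbf x}}\Bigr)+\delta T.$$
*It does not need to know $k$, $d$ or $H$. If $k=1$ is known, Algorithm 1 gives the same bound with $K$ in place of $K^{k+1}$, using only atomic interventions.*

The first term pays for exploring the graph, and contains neither $\Delta$ nor $K^k$. The second pays for resolving the reward, and for bounded $d$ it is polylogarithmic in $n$. The next theorem shows that the two search terms have the right form on each individual forest.

**Theorem 4.4.** *Fix a forest $\mathcal G$, $K=2$ and $\Delta\le1/8$. Consider learners that use atomic interventions and identify $P$ with probability at least $3/4$, for every labeling of $\mathcal G$, every $P\in\mathcal V^+$ and every model satisfying the assumptions. The least possible worst-case expected number of rounds is*
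$$\Omega\Bigl(\frac H{\log n}+\frac d{\Delta^2}\Bigr)\qquad\text{and}\qquad O\Bigl(\Bigl(\frac H{\varepsilon^2}+\frac d{\Delta^2}\Bigr)\log^2n\Bigr).$$
*APS attains the upper bound without knowing $\mathcal G$.*

For an example, hang a path of $q$ nodes from each leaf of a complete binary tree with $q$ leaves, so that $n=\Theta(q^2)$. Let $\varepsilon$ be constant and $\Delta^{-2}=q$. RAPS makes $\Omega(q)$ tests for some parent (Appendix E), which takes $\Omega(n)$ rounds. Probing every node first also takes $\Omega(n)$ rounds. By Proposition 6.2(b), APS takes $O(\sqrt n\log^3n)$ rounds.

The improvement concerns instances where tests cost more than probes. When the two costs are comparable, or the parent is unusually easy to find, RAPS can be faster. Alternating the rounds of the two searches costs at most twice the faster one.

## 5 Audited Parent Search Algorithm

At the end of a run, (1) gives $\bar{\mathcal D}(Z)\subseteq\mathcal D(\mathcal N)$. Delete redundant nodes from $\mathcal N$ one at a time, to obtain an inclusion-minimal $\mathcal Y\subseteq\mathcal N$ with $\bar{\mathcal D}(Z)\subseteq\mathcal D(\mathcal Y)$. This uses only descendant sets that have already been probed. To **audit** the run is to test every node of $\mathcal Y$, and also $Z$ if $Z\ne\bot$.

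**Lemma 5.1.** *For any run, with any marks, $|\mathcal Y|\le d$.*

The proof is in Appendix A. If the audit confirms the marks it checks, then $P=Z$, however many other marks were wrong. Otherwise it exposes a wrong mark. APS guesses a mark only when exposing it would rule out most of the remaining possible parents.

> **Algorithm 1: APS for a single parent.** Input: $\mathcal V$ and an integer $L\ge1$.
>
> 1. Set $\mathcal W=\mathcal V^+$ and $b=(n+1)^{1/L}$. After every test of a node $X$, replace $\mathcal W$ by $\mathcal W\cap\mathcal D(X)$ on *yes* and by $\mathcal W\setminus\mathcal D(X)$ on *no*.
> 2. While $|\mathcal W|>1$, and at most $L$ times, perform the following *phase*. Fix $\theta=|\mathcal W|/b$. Make a new run from $(\bot,\mathcal V)$ and then audit it. During the run, mark each pivot $X$ by the first rule that applies:
>    - if $|\mathcal W\cap\mathcal D(X)|\le\theta$, guess *no*;
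>    - if $|\mathcal W\setminus\mathcal D(X)|\le\theta$, guess *yes*;
>    - otherwise test $X$ and use the answer.
> 3. Return the node of $\mathcal W$.

As an illustration, take the line $X_1\to\dots\to X_8$ with $P=X_7$ and $L=2$, so that $\theta=3$ in the first phase. Suppose the pivots are $X_8,X_6,X_1,X_4,X_5$. APS guesses *no* for $X_8$ and $X_6$, and *yes* for $X_1$. It tests $X_4$, which leaves $\mathcal W=\{X_4,\dots,X_8\}$, and then guesses *yes* for $X_5$. The run ends with $Z=X_5$ and $\mathcal Y=\{X_6\}$. The audit exposes the wrong guess at $X_6$, and the second phase starts with $\mathcal W=\{X_6,X_7,X_8\}$.

### 5.1 Implementing Probes and Tests

To probe $X$, sample $do()$ and each $do(X=x)$ a total of $\lceil8\varepsilon^{-2}\ln(2nK(K+1)/\eta)\rceil$ times each. Report $X$ together with every node for which some empirical probability differs from its value under $do()$ by more than $\varepsilon/2$.

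To test $X$, sample the same interventions $\lceil8\Delta^{-2}\ln(2(K+1)/\eta)\rceil$ times each. Answer *yes* if some empirical mean reward differs from that under $do()$ by more than $\Delta/2$.

These are the comparisons used by Konobeev et al. (2023), with a separate sample size for each. By Hoeffding's inequality, with probability at least $1-\eta$ all estimates in a query are within $\varepsilon/4$, respectively $\Delta/4$, of their means. The answer is then correct.

## 6 Analysis of APS for a Single Parent

### 6.1 Numbers of Probes and Tests

**Theorem 6.1.** *On every DAG and for every $L\ge1$, Algorithm 1 returns $P$. It makes at most*
$$L\bigl((n+1)^{1/L}+d\bigr)\ \text{ tests},$$
*and at most $LH$ probes in expectation. If $\mathcal G$ is a forest and $L\ge\log(n+1)$, then $H$ can be replaced by $\max_{Q\in\mathcal V^+}\mathbb E[N(\mathcal G,Q)]$.*

The proof is in Appendix A. The choice $L=\lceil\log(n+1)\rceil$ gives at most $(d+2)L$ tests and requires no knowledge of $d$. The choice $L=\lceil\log_d(n+1)\rceil$ gives at most $2dL$ tests, which is the optimal worst-case order for a known graph.

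### 6.2 Fast and Slow Regimes

For $Z\in\mathcal V^+$ and $X\in\bar{\mathcal D}(Z)$, the *depth* of $X$ below $Z$ is $|\bar{\mathcal D}(Z)\cap\mathcal A(X)|$. On a forest this is the distance from $Z$ to $X$. For an integer $\ell\ge1$, let $\mathcal B_Z(\ell)$ be the set of nodes of $\bar{\mathcal D}(Z)$ with depth at most $\ell$. Define
$$g(\ell)=\max_{Z\in\mathcal V^+}|\mathcal B_Z(\ell)|,\qquad\lambda_i=\min\{\ell:g(\ell)\ge i\}\quad(1\le i\le n).$$

**Proposition 6.2.** *Every DAG satisfies $H\le16\sum_{i=1}^n1/\lambda_i$. In particular:*

*(a) $H=O(n/\log_dn)$.*

*(b) $H=O(\kappa\log n)$, where $\kappa=\max_\ell g(\ell)/\ell$. Moreover, $\kappa$ is at most the size of a largest set of nodes none of which is an ancestor of another.*

*(c) Fix $\alpha,\beta,c>0$ and $a\ge1$. Suppose that each set $\mathcal B=\mathcal B_Z(\ell)$ either has at most $c\log^an$ nodes, or contains at least $\beta|\mathcal B|$ nodes that each have at least $\alpha|\mathcal B|$ descendants in $\mathcal B$. Then $H=O(\log^an)$.*

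The proof is in Appendix B. Part (a) gives the rate of the slow regime of Konobeev et al. (2023). The hypothesis of (c) holds whenever their fast-regime condition holds for all parents in $\mathcal V^+$. Indeed, $\mathcal B_Z(\ell)$ belongs to their candidate family for the parent $Z$ and contains no ancestor of $Z$. On forests, Appendix E shows that every learner needs $\Omega(\kappa)$ queries, so $H$ is at most $O(\log n)$ times the best possible worst-case cost.

**Remark.** We do not use the closed form $\sum_X1/|(\mathcal A(P)\triangle\mathcal A(X))\cup\{X\}|$ that Konobeev et al. state for $\mathbb E[N(\mathcal G,P)]$, because it can fail when the graph has colliders. On $P\to X\leftarrow Y$ it equals 2. The expected cost of RAPS is $2$, $5/2$ or $2$ when the first pivot is $P$, $X$ or $Y$, which averages to $13/6$.

### 6.3 Optimal Trade-off

The factor $L$ in Theorem 6.1 comes from restarting the run, and one might hope to avoid it by reusing earlier probes. The following theorem, proved in Appendix C, rules this out.

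**Theorem 6.3.** *Let $L\ge1$, $h\ge2$ and $b$ be integers with $1280\le b\le m$, where $m=(2^h-1)/h$. There is a tree with $n\le2^h(2b)^L$ nodes, $d=2$ and $H=O(m+b\log n)$ that has the following property. Suppose a learner finds $P$ with probability at least $1/2$, using at most $s$ probes and $r$ tests in expectation, for every labeling of the tree and every $P$. Then*
$$\frac sm+\frac rb\ \ge\ \frac L{1280}.$$

The tree has $L$ levels. At each level the learner must choose among $b$ branches. It can test the branches one at a time, or it can spend about $m$ probes finding nodes that group them. RAPS has probing cost $O(m+b\log n)$ in total, but a learner that is short of tests pays $m$ again at most levels.

Combining the two bounds gives our main result. Let $S^*(n,d,\bar H,r)$ be the least worst-case expected number of probes among learners that succeed with probability at least $1/2$ and make at most $r$ tests in expectation. The instances are all DAGs with at most $n$ nodes, branching number at most $d$ and $H\le\bar H$, with any $P\in\mathcal V^+$.

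**Theorem 6.4.** *There is a universal constant $c_0$ such that, whenever $2\le d\le n$, $\bar H\le n^{1/3}$ and $c_0d\log_dn\le r\le\bar H/(c_0\log n)$,*
$$S^*(n,d,\bar H,r)=\Theta\!\left(\bar H\cdot\frac{\log n}{\log(r/\log n)}\right).$$
*APS attains this bound with no error and never more than $r$ tests.*

For bounded $d$, the overhead is thus $\Theta(\log n)$ at $r=c_0d\log_d n$. It is $\Theta(\log n/\log\log n)$ at $r=\log^2n$, and constant at $r=n^{\Omega(1)}$. The proof is also in Appendix C.

## 7 Extension to Multiple Parent Nodes

Like Konobeev et al. (2023), we find the parents in reverse topological order. Let $\hat{\mathcal P}$ be the set found so far, and call the other parents *missing*. A test of $X$ now reports whether $\mathcal D(X)$ contains a missing parent. It is implemented by holding $\hat{\mathcal P}$ at each of its configurations (Appendix E). Probes remain atomic.

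Two positive tests may now be caused by different parents, so we can no longer intersect their descendant sets. We replace $\mathcal W$ by weights, and write $w(\mathcal S)$ for the total weight of a set $\mathcal S$.

> **Algorithm 2: APS for an unknown number of parents.** Input: $\mathcal V$ and an integer $L\ge1$.
>
> Set $\hat{\mathcal P}=\emptyset$, $b=n^{1/L}$, $\theta=n/b$, and give every node of $\mathcal V$ weight 1. Every negative test of a node $X$ sets the weights in $\mathcal D(X)$ to zero. To *promote* $X$ is to multiply the weights in $\mathcal D(X)$ by $b$. Repeat the following phase.
>
> 1. Make a new run from $(\bot,\mathcal V)$. Its *anchor* $X_0$ is the latest pivot that tested positive during this run, and is initially undefined. Mark each pivot $X$ by the first rule that applies:
>    - if $w(\mathcal D(X))\le\theta$, guess *no*;
>    - if $X_0$ is undefined and $w(\mathcal D(X))>n$, guess *yes*;
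>    - if $X_0$ is defined and $w(\mathcal D(X_0)\setminus\mathcal D(X))\le\theta$, guess *yes*;
>    - otherwise test $X$ and use the answer.
> 2. Audit the run, leaving the anchor unchanged. Act on the first case that applies:
>    - (i) if some $Y\in\mathcal Y$ is positive, promote one such $Y$;
>    - (ii) if $Z=\bot$, return $\hat{\mathcal P}$;
>    - (iii) if $Z$ is positive, add it to $\hat{\mathcal P}$;
>    - (iv) if $X_0$ is defined, promote $X_0$;
>    - (v) otherwise go on to the next phase.

**Theorem 7.1.** *On every DAG, Algorithm 2 returns $\mathcal P$. It makes at most $(3kL+1)(2n^{1/L}+d+1)$ tests, and at most $(3kL+1)H$ probes in expectation. At no time is a missing parent a descendant of a node of $\hat{\mathcal P}$.*

The proof is in Appendix D.

## 8 Conclusion

Parent search in an unknown graph needs no more reward tests, in the worst case and up to a constant, than search in a known graph. The price is a factor $\Theta(\log n/\log(r/\log n))$ in probes. This separates the two statistical costs in the regret. Our lower bounds leave three matters open: test budgets between $\bar H/(c_0\log n)$ and $\bar H$, the best dependence on $k$, and the best dependence on $\varepsilon$ when it is small.

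## A Upper Bound for a Single Parent

**Proof of Lemma 5.1.** Let $X_1,\dots,X_j$, with $j\le d$, be the children of $Z$ in the transitive reduction. Choose $Y_i\in\mathcal Y$ with $X_i\in\mathcal D(Y_i)$. Then $\bar{\mathcal D}(Z)=\bigcup_i\mathcal D(X_i)\subseteq\bigcup_i\mathcal D(Y_i)$. By minimality, $\mathcal Y=\{Y_1,\dots,Y_j\}$. ∎

**Proof of Theorem 6.1.** Only tests change $\mathcal W$, so $P\in\mathcal W$ throughout. We claim that every phase ends with $|\mathcal W|\le\max\{1,\theta\}$.

If all tests of the audit agree with the marks, then $\mathcal W\subseteq\mathcal D(Z)\setminus\mathcal D(\mathcal Y)\subseteq\{Z\}$. Otherwise the audit contradicts the mark of some pivot $X$, and this mark was a guess. If the guess was *no*, then $\mathcal W$ now lies inside the set $\mathcal W\cap\mathcal D(X)$ from the time of the guess. If it was *yes*, then $\mathcal W$ lies inside the set $\mathcal W\setminus\mathcal D(X)$ from that time. In both cases that set had at most $\theta$ elements, which proves the claim. Since $b^L=n+1$, we have $\mathcal W=\{P\}$ after at most $L$ phases.

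A phase starts with $|\mathcal W|=b\theta$. Each test during its run removes more than $\theta$ elements and leaves more than $\theta$, so there are at most $b-1$ such tests. The audit adds at most $d+1$. Conditionally on the past, each run has expected length at most $H$. Summing over the phases gives both bounds.

Finally, let $\mathcal G$ be a forest and $b\le2$. Then $\theta\ge|\mathcal W|/2$, so all marks are guesses, and $X$ is marked *yes* exactly when $|\mathcal W\cap\mathcal D(X)|>\theta$. This property passes to ancestors. Any two nodes that have it share a descendant, so one is an ancestor of the other. These nodes therefore form the set $\mathcal A(Q)\cap\mathcal V$ for some $Q\in\mathcal V^+$, which is determined at the start of the phase. The run is then a run of RAPS with parent $Q$. ∎

## B Length of a Run

**Proof of Proposition 6.2.** Consider a state $(Z,\mathcal C)$ of a run with $|\mathcal C|=u\ge1$. Among the nodes $Z'\in\mathcal C\cup\{Z\}$ with $|\mathcal C\cap\bar{\mathcal D}(Z')|\ge u/2$, choose the last in a topological order. Such a node exists because $Z$ qualifies. Put $\mathcal C'=\mathcal C\cap\bar{\mathcal D}(Z')$.

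By the choice of $Z'$, each $X\in\mathcal C'$ has $|\mathcal C\cap\mathcal D(X)|\le(u+1)/2$. Marking $X$ *no* removes $|\mathcal C\cap\mathcal D(X)|$ candidates. Marking it *yes* removes $u+1-|\mathcal C\cap\mathcal D(X)|$, which is at least as many.

By (1), every $Y\in\mathcal C'$ satisfies $\bar{\mathcal D}(Z')\cap\mathcal A(Y)\subseteq\mathcal C'$. So, whatever the mark, the expected number of candidates removed is at least
$$\frac1u\sum_{X\in\mathcal C'}|\mathcal C\cap\mathcal D(X)|=\frac1u\sum_{Y\in\mathcal C'}|\bar{\mathcal D}(Z')\cap\mathcal A(Y)|\ge\frac1u\sum_{i=1}^{\lceil u/2\rceil}\lambda_i\ge\frac{\lambda_{\lceil u/4\rceil}}4=:\mu(u).$$
The first inequality holds because the $i$-th smallest depth below $Z'$ is at least $\lambda_i$. The second holds because at least $u/4$ of the indices are at least $\lceil u/4\rceil$.

Since $\mu$ is nondecreasing, the potential $\Phi(u)=\sum_{j\le u}1/\mu(j)$ falls by at least 1 in expectation at each step. Induction in the recursion for $H$ gives $H\le\Phi(n)\le16\sum_i1/\lambda_i$.

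(a) A node of $\mathcal B_Z(\ell)$ is reached from $Z$ by at most $\ell$ edges of the transitive reduction. Hence $g(\ell)\le d^{\ell+1}\le d^{2\ell}$ and $\lambda_i\ge\frac12\log_di$. Splitting the sum at $\sqrt t$ gives, for every $t\ge2$,
$$\sum_{i\le\min\{t,n\}}\frac1{\lambda_i}\le\sqrt t+\frac{4t}{\log_dt}=O\Bigl(\frac t{\log_dt}\Bigr).\tag{2}$$

(b) We have $\lambda_i\ge i/\kappa$, which gives the bound on $H$. Depth increases strictly along a chain in $\bar{\mathcal D}(Z)$, so any chain meets $\mathcal B_Z(\ell)$ in at most $\ell$ nodes. By Dilworth's theorem, $\mathcal V$ is a union of as many chains as there are nodes in a largest antichain. This bounds $\kappa$.

(c) The set $\mathcal B=\mathcal B_Z(\ell)$ contains at most $\ell|\mathcal B|$ ancestor–descendant pairs. Under the second alternative it contains at least $\alpha\beta|\mathcal B|^2$. Thus $g(\ell)\le\max\{c\log^an,\ell/(\alpha\beta)\}$, and $\lambda_i\ge\alpha\beta i$ for all $i>c\log^an$. ∎

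## C Lower Bound for the Trade-off

The learner refers to nodes by their labels. The following lemma limits its ability to find a given node when the labels are random.

**Lemma C.1.** *Let $\mathcal B\subseteq\mathcal V$. Suppose that each node of $\mathcal B$ has at most $\ell$ ancestors in $\mathcal B$, that $\mathcal D(X)\cap\mathcal B\in\{\emptyset,\mathcal B\}$ for all $X\notin\mathcal B$, and that the parent of the reward is a fixed node outside $\mathcal D(\mathcal B)$. Label $\mathcal V$ uniformly at random. For any learner, any $Y\in\mathcal B$ and any $t\ge0$, the probability that one of the first $\lfloor t\rfloor$ probes in $\mathcal B$ is on an ancestor of $Y$ is at most $4t\ell/|\mathcal B|$.*

**Proof.** Fix the learner's coins and the labels outside $\mathcal B$. All tests in $\mathcal B$ are negative, so the answer to a test now depends only on the label tested. Let $\mathcal U$ be the set of nodes of $\mathcal B$ that do not descend from any node probed so far in $\mathcal B$.

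Each node probed so far lies outside $\mathcal U$, and its descendant set contains either all of $\mathcal U$ or none of it. Permuting the labels within $\mathcal U$ therefore changes neither the nodes probed nor the answers received. Conditionally on the nodes probed and on the labels outside $\mathcal U$, the labeling of $\mathcal U$ is thus uniform.

It follows that the next probe in $\mathcal B$ either lies outside $\mathcal U$ and leaves it unchanged, or is uniform in $\mathcal U$. It removes any given node of $\mathcal U$ with probability at most $\ell/|\mathcal U|$, and so it removes at most $\ell$ nodes in expectation.

By Markov's inequality, $|\mathcal U|$ falls below $|\mathcal B|/2$ within $\lfloor t\rfloor$ such probes with probability at most $2t\ell/|\mathcal B|$. While $|\mathcal U|\ge|\mathcal B|/2$, each probe removes $Y$ with probability at most $2\ell/|\mathcal B|$. A union bound finishes the proof. ∎

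**Proof of Theorem 6.3.**

*The tree.* Put $M=2^h-1$ and let $\mathcal T_0$ be a single node. To build $\mathcal T_j$, start with a complete binary tree of $M$ nodes, called its *block*. Attach a *branch* below each of $b$ fixed leaves of the block, which is possible since $b\le m\le2^{h-1}$. A branch is a directed path of $|\mathcal T_{j-1}|$ nodes, called its *stem*, followed by a copy of $\mathcal T_{j-1}$.

We use the tree $\mathcal T_L$. From $|\mathcal T_j|=M+2b|\mathcal T_{j-1}|$ we get $|\mathcal T_j|+M\le2b(|\mathcal T_{j-1}|+M)$, and hence $n\le2^h(2b)^L$.

*The bound on $H$.* We show that $g(\ell)\le M+(2b+1)\ell$. If $\mathcal D(Z)$ meets no block, then $\mathcal B_Z(\ell)$ is a path of at most $\ell$ nodes. Otherwise consider the highest block that $\mathcal D(Z)$ meets. The set $\mathcal B_Z(\ell)$ has at most $\ell$ nodes above this block and at most $M$ inside it. It has at most $2\ell$ nodes in each of the $b$ branches. Indeed, if it reaches beyond a stem, then that stem has at most $\ell$ nodes and makes up half of its branch.

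Hence $\lambda_i\ge i/(4b+2)$ for $i>2M$. Applying (2) with $t=2M$ to the remaining indices, Proposition 6.2 gives $H=O(m+b\log n)$.

*The hard distribution.* Label the tree uniformly at random. Independently, choose independent uniform indices $J_1,\dots,J_L\in\{1,\dots,b\}$. Let $P$ be the copy of $\mathcal T_0$ reached by following these branches.

Let $n_{\rm p}$ and $n_{\rm t}$ be the learner's numbers of probes and tests. Modify the learner so that it tests its output (unless this is $\bot$), and probes each node immediately before testing it. It now makes at most $n_{\rm p}+n_{\rm t}+1$ probes and $n_{\rm t}+1$ tests.

For $1\le i\le L$, let $\mathcal S_i$ be the copy of $\mathcal T_{L-i+1}$ that contains $P$, and let $\mathcal B_i$ be its block. Let $\mathcal F_i$ consist of branch $J_i$ of $\mathcal S_i$ and the ancestors of $P$ in $\mathcal B_i$. Then $\mathcal F_{i+1}\subseteq\mathcal S_{i+1}\subseteq\mathcal F_i$ for $i<L$, and $P\in\mathcal F_L$.

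Number the tests in order. Let $\tau_i$ be the index of the first test in $\mathcal F_i$, with $\tau_i=\infty$ if there is none, and put $\tau_0=1$. Let $\sigma_i$ count the probes in $\mathcal B_i$ before test $\tau_i$. Let $\rho_i$ count the tests in $\mathcal S_i$ up to and including test $\tau_i$.

If the learner succeeds, then $\tau_1\le\dots\le\tau_L\le n_{\rm t}+1$. No test before $\tau_{i-1}$ lies in $\mathcal S_i$, so $\rho_i\le\tau_i-\tau_{i-1}+1$. Since the blocks are disjoint, on success we have
$$\sum_i\sigma_i\le n_{\rm p}+n_{\rm t}+1,\qquad\sum_i\rho_i\le n_{\rm t}+L.\tag{3}$$

*A level is rarely cheap.* Call level $i$ *cheap* if $\tau_i<\infty$, $\sigma_i\le m/64$ and $\rho_i\le b/16$. Condition on $J_1,\dots,J_{i-1}$, and let $Q$ be the node directly above $\mathcal S_i$, with $Q=\bot$ if $i=1$.

Consider a reference execution with the same labels and coins, but with parent $Q$. It is independent of $J_i$. The parents $P$ and $Q$ give the same answer to every test outside $\mathcal F_i$. The two executions therefore make the same queries up to and including test $\tau_i$. If level $i$ is cheap, one of the following events occurs in the reference execution.

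- One of the first $\lfloor b/16\rfloor$ tests in $\mathcal S_i$ lies in branch $J_i$. By independence, this has probability at most $1/16$.
- One of the first $\lfloor m/64\rfloor$ probes in $\mathcal B_i$ is on an ancestor of the leaf that carries branch $J_i$. By Lemma C.1 with $\ell=h$, this has probability at most $4(m/64)h/M=1/16$.

So each level is cheap with probability at most $1/8$.

*Summing over levels.* By Markov's inequality, at least half of the levels are cheap with probability at most $1/4$. With probability at least $1/4$, therefore, the learner succeeds and more than half of the levels are not cheap. On this event $\sum_i(64\sigma_i/m+16\rho_i/b)\ge L/2$. Using (3) and taking expectations,
$$\frac L8\le\frac{64(s+r+1)}m+\frac{16(r+L)}b\le80\Bigl(\frac sm+\frac rb\Bigr)+\frac{80L}b.$$
The last term is at most $L/16$, and the theorem follows. ∎

**Proof of Theorem 6.4.** Put $x=r/\log n$. The hypotheses give $c_0\le x\le n$.

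*Upper bound.* Let $b_0=\max\{d,x\}$ and $L=\lceil\log(n+1)/\log b_0\rceil\le3\log n/\log b_0$. By Theorem 6.1, APS makes at most $3\bar H\log n/\log x$ probes in expectation, and at most $6b_0\log n/\log b_0$ tests. The latter quantity equals $6d\log_dn$ or $6r/\log x$. Both are at most $r$ if $c_0\ge64$.

*Lower bound.* Let $c_1\ge1$ be the constant in the bound on $H$ in Theorem 6.3. Take $b=\lceil20480\,x\log x\rceil$. Take the largest $h$ for which $m=(2^h-1)/h\le\bar H/(2c_1)$. Increasing $h$ by one at most doubles $m$, so $m\ge\bar H/(4c_1)$.

We have $b\log n\le20481\,r\log n\le20481\,\bar H/c_0$. For a sufficiently large $c_0$, this and $\bar H\le n^{1/3}$ give
$$b\log n\le\frac{\bar H}{4c_1},\qquad1280\le b\le m,\qquad2b\le\min\{x^2,\sqrt n\},\qquad2^h\le\sqrt n.$$
Set $L=\lfloor\log n/(2\log2b)\rfloor$. Then $L\ge1$, and hence $L\ge\log n/(4\log 2b)\ge\log n/(8\log x)$.

The tree of Theorem 6.3 has at most $n$ nodes and satisfies $H\le\bar H$. Moreover, $r/b\le\log n/(20480\log x)\le L/2560$. Therefore $s\ge mL/2560=\Omega(\bar H\log n/\log x)$. ∎

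## D Multiple Parent Nodes

**Proof of Theorem 7.1.**

*Correctness.* In cases (ii) and (iii) every node of $\mathcal Y$ is negative, so $\bar{\mathcal D}(Z)$ contains no missing parent. In case (ii) this means that no parent is missing. In case (iii) it means that $Z$ is a missing parent with no other missing parent below it. This proves that the output is correct and that the stated invariant holds.

*Promotions.* Within a phase, weights only decrease until the final action. We claim that when a node $X$ is promoted, $\mathcal D(X)$ contains a missing parent and has weight at most $\theta$.

In case (i), $Y$ is positive and was marked *no*. The mark was therefore a guess, so $w(\mathcal D(Y))\le\theta$.

In case (iv), $X_0$ is positive and $Z$ is negative. As the last pivot marked *yes*, $Z$ was guessed while the final anchor $X_0$ was in force. Hence $w(\mathcal D(X_0)\setminus\mathcal D(Z))\le\theta$. The audit has set the weights in $\mathcal D(Z)$ to zero, so $w(\mathcal D(X_0))\le\theta$. This proves the claim.

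Consequently no weight ever exceeds $b\theta=n=b^L$. The weight of a missing parent starts at 1 and is never set to zero, so it is multiplied by $b$ at most $L$ times while that parent is missing. There are thus at most $kL$ promotions. Each adds less than $n$ to the total weight, so the total weight ever removed is at most $n(kL+1)$.

*Phases.* In case (v), $Z$ was guessed with no anchor. The weight of $\mathcal D(Z)$ therefore fell from more than $n$ to zero during the phase, and this can happen at most $kL$ times. Cases (i) and (iv) together occur at most $kL$ times, case (iii) at most $k$ times, and case (ii) once. The algorithm thus stops after at most $3kL+1$ phases, which gives the bound on probes.

*Tests.* A negative test during a run removes weight more than $\theta$. There are at most $b(kL+1)$ of these in total.

Now consider the positive tests during a single run. At the first one, $w(\mathcal D(X_0))\le n$. Each later one is on a descendant of the current anchor, and lowers $w(\mathcal D(X_0))$ by more than $\theta$. Immediately after each of them, $w(\mathcal D(X_0))>\theta$. A run therefore has fewer than $b$ positive tests.

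Each audit has at most $d+1$ tests. The total is at most $b(kL+1)+(3kL+1)(b+d+1)$, which is within the stated bound. ∎

## E Regret and Sample Bounds

**Proof of Theorem 4.3.** We first implement a test of $X$ when $j$ parents have been found. If $X\in\mathcal D(\hat{\mathcal P})$, answer *no*, which is correct by Theorem 7.1. Otherwise sample each intervention $do(\hat{\mathcal P}=\mathbf z)$ and $do(X=x,\hat{\mathcal P}=\mathbf z)$ a total of $\lceil8\Delta^{-2}\ln(2K^j(K+1)/\eta)\rceil$ times. Answer *yes* if, for some $x$ and $\mathbf z$, the two empirical means differ by more than $\Delta/2$.

If $\mathcal D(X)$ contains no missing parent, then intervening on $X$ leaves the joint law of $\mathcal P$ unchanged, and the true means agree. Otherwise some pair of true means differs by more than $\Delta$, by Assumption 4.2 and the invariant. By Hoeffding's inequality the answer is wrong with probability at most $\eta$.

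Store all answers, so that no probe is repeated and no test is repeated for the same $\hat{\mathcal P}$. Abort the search after $3nL+1$ phases, which affects only executions with a wrong answer. The execution with exact answers makes at most $n+n(n+1)\le2n^2$ distinct queries. With $\eta=\delta/(2n^2)$ and the same coins, the sampled execution coincides with it with probability at least $1-\delta$.

Each round has regret at most 1, so the complementary event contributes at most $\delta T$. By Theorem 7.1, the exact execution makes $O(kH\log n)$ probes in expectation and $O(kd\log n)$ tests. A probe takes $O(K\varepsilon^{-2}\log(nK/\delta))$ rounds, and a test takes $O(K^{k+1}\Delta^{-2}\log(nK^k/\delta))$ rounds. This gives the first two terms.

The mean reward of any intervention is an average of the means of the arms $do(\mathcal P=\mathbf x)$, so one of these arms is optimal. On these arms UCB has regret $O(\sum_{\Delta_{\mathbf x}>0}(\Delta_{\mathbf x}+\log T/\Delta_{\mathbf x}))$ (Lattimore and Szepesvári, 2020, Theorem 7.1).

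For Algorithm 1, apply the same argument with Theorem 6.1 and $j=0$. ∎

**Proof of Theorem 4.4.**

*Upper bound.* Run Algorithm 1 as above with $\delta=1/(4n)$. Even with wrong answers it makes at most $n$ distinct probes and $n$ distinct tests. Errors therefore add at most the cost of one probe and one test to the expectation.

*The models.* Write the two values as 0 and 1. Let every source equal 0, and let every other variable copy its parent. Let $R$ be Bernoulli, with mean $1/2+2\Delta$ if $P$ has value 1 and mean $1/2$ otherwise. The root $\bot$ always has value 0.

Both assumptions hold. The intervention $do(X=1)$ sets exactly the nodes of $\mathcal D(X)$ to 1, while $do(X=0)$ and $do()$ are uninformative. Let $s$ be the worst-case expected number of rounds of a learner on these models.

*The term $d/\Delta^2$.* Some $Z\in\mathcal V^+$ has at least $d/2$ children. For a child $X$, the models with parents $Z$ and $X$ differ only under $do(X=1)$. Write $\mathrm{kl}$ for the Bernoulli relative entropy in nats. The divergence under this action is
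$$\mathrm{kl}(\tfrac12,\tfrac12+2\Delta)=-\tfrac12\ln(1-16\Delta^2)\le16\Delta^2.$$

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). For two models and an event determined at an almost surely finite stopping time, it bounds $\mathrm{kl}$ of the two probabilities of the event. The bound is the sum, over actions, of the expected number of plays in the first model times the divergence of that action.

Apply it to the event that the output is $Z$. Since $\mathrm{kl}(3/4,1/4)\ge1/2$, the learner plays $do(X=1)$ at least $1/(32\Delta^2)$ times in expectation when the parent is $Z$. Summing over the children gives $s\ge d/(64\Delta^2)\ge1$.

*The term $H/\log n$.* A round can be simulated by at most one probe followed by a test of the same node. We let the learner also probe its output.

Choose $Z$ and $\ell$ with $|\mathcal B_Z(\ell)|=\kappa\ell$. Put $\mathcal B=\mathcal B_Z(\ell)$, fix $P\in\mathcal B$, and label the forest uniformly at random. In a forest, the ancestors of any node of $\mathcal B$ that lie outside $\mathcal B$ are exactly the ancestors of $Z$. Hence Lemma C.1 applies to the execution with parent $Z$. For the same reason, the executions with parents $P$ and $Z$ agree up to and including the first probe of an ancestor of $P$ in $\mathcal B$.

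With parent $P$, Markov's inequality shows that the learner succeeds within $4s$ rounds with probability at least $1/2$. On that event it probes $P$ within $4s+1$ probes. Lemma C.1 gives $1/2\le4(4s+1)/\kappa$, and so $s\ge\kappa/40$. By Proposition 6.2(b), this is $\Omega(H/\log n)$. ∎

The last step applies equally to learners with exact probes and tests, once each tested node is probed first. Every such learner therefore needs $\Omega(\kappa)$ queries on a forest. In the example of Section 4 we have $\kappa\ge n/(q+\log q+1)\ge q/2$, which gives the bound on RAPS stated there.
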